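# Output-Feedback MRAC of Square Minimum-Phase Plants with Exponential Tracking & Linear Input-Disturbance Gain without Knowledge of Order, Relative Degree or Control Input Matrix

Claude

*Autonomous unpublished manuscript*

*Abstract*—A switching model reference adaptive control (MRAC) system is proposed that is given only the number of plant inputs and the exactly measured tracking error. It applies to every square minimum-phase linear plant that can match the reference model. The order, the relative degree structure and the control input matrix are unknown. No parameter bounds and no excitation are required, and the matched parameters may drift and jump. It is proved that: 1) for bounded references and input disturbances, the tracking error decays at a prescribed exponential rate; 2) the state and the control obey a linear bound with exponentially fading memory; 3) the asymptotic control amplitude does not exceed that of the ideal control, which knows the plant and the disturbance. The price is an adaptation rate that grows without bound. For a constant input matrix, a second tuning keeps the rate bounded, switches finitely often, retains a linear gain and achieves any prescribed accuracy. It is also shown that a universal linear gain is impossible if nonminimum-phase plants, unmatched disturbances or sensor noise are admitted.

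## I. Introduction

An MRAC system has to make an uncertain plant reproduce the output of a reference model [1]. Glushchenko, Petrov and Lastochkin [2] sought a loop that converges exponentially without persistent excitation, needs no knowledge of the control input matrix, and selects its own adaptation rate. Their reason for wanting exponential convergence is the robustness that it gives to linear systems. Their solution uses the full state, initial excitation, constant parameters and a lower bound on a determinant. This paper asks how little must be known for such convergence and robustness to be attainable at all. Three problems are involved.

The first problem is the a priori information. The sign of the input gain can be dispensed with [3]. Multivariable schemes without knowledge of the high-frequency gain are also available [4, 5], but they need a bound on the plant order. Recent schemes with an unknown input matrix measure the state and rely on finite excitation or probing [6, 7]. Funnel control needs no order bound, but it uses the relative degree [8]. A search through a list of controllers stabilizes very large classes of plants [9, 10], without tracking arbitrary references. The result closest to this paper is that of Miller and Davison [11]. It gives tracking to a prescribed nonzero accuracy for single-input minimum-phase plants of any order and relative degree.

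The second problem is robustness in the sense of linear systems, that is, exponential stability together with a *linear* disturbance gain. Such a bound gives a small-gain margin that does not depend on the size of the signals. It is known for compact parameter sets, both for linear periodic MRAC [12] and for discrete-time adaptive control [13, 14]. For unbounded parameter sets, the estimates in [15] involve a nonlinear gain function, and those in [16] contain a residual offset.

The third problem is the control effort. Searching schemes raise their gain whenever a trial fails. Their control amplitude is therefore determined by the length of the search, and not by what the plant needs.

*The contribution* of this paper is one controller that solves all three problems for square minimum-phase plants with input disturbances and an exactly measured output. It uses an unbounded adaptation rate (Theorem 1), or a bounded one if the input matrix is constant, a nonzero accuracy is accepted and the fading and amplitude properties are dropped (Theorem 2). To the author's knowledge, no adaptive controller with a linear gain on this whole class has been published, even for one input. Theorem 3 shows that the minimum-phase and matching assumptions are necessary even when the plant is known, and that the linear gain cannot be extended in three natural directions.

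Several ingredients are known: the pre-routed search [9–11], the error tube [8, 11], the unit-vector law [17], the normal form [18] and the interleaving of a countable list as in universal search [19]. The new element is the way they are coupled. A correct candidate succeeds only if it starts with a large margin, whose size is unknown. Granting that margin in the control amplitude would destroy the linear gain. Here it is granted only in the width of the tube, on a schedule whose average cost per trial is bounded.

## II. Universal MRAC

### A. Parameterization

Let the following class of plants be considered:

$$\dot x=Ax+B[\Lambda(t)u+\Theta(t)x+d(t)],\qquad y=Cx. \tag{1}$$

Here $x\in R^n$, $u,y\in R^m$, and $d$ is a disturbance. Only $m$ is known. The time-invariant case is $\Lambda=I$, $\Theta=0$. The reference model is

$$\dot x_{ref}=A_{ref}x_{ref}+B_{ref}r,\quad y_{ref}=C_{ref}x_{ref},\quad x_{ref}(0)=0, \tag{2}$$

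with a Hurwitz $A_{ref}$. The signals $r,d$ are measurable and locally bounded. The controller measures only $e=y-y_{ref}$. Let $W(s)=C(sI-A)^{-1}B$, and let $W_{ref}$ be the transfer matrix of (2).

**Assumption 1.** *The plant is minimum-phase:*

$$\det\begin{bmatrix}sI-A&B\\C&0\end{bmatrix}\ne0\quad\text{for } \operatorname{Re}s\ge0. \tag{3}$$

Then $W$ is invertible, $W^{-1}$ has no poles with $\operatorname{Re}s\ge0$, and $(C,A)$ is detectable.

**Assumption 2.** *The model can be matched: $W^{-1}W_{ref}$ is proper.*

**Assumption 3.** *$\Theta,\Lambda,\Lambda^{-1}$ are measurable and bounded. For each $\delta>0$ there is $n_\delta$ such that every interval of length one splits into at most $n_\delta$ intervals, on each of which $\|\Lambda(t)-\Lambda(t')\|\le\delta$.*

None of these bounds is known. The last condition allows drift at any bounded speed together with jumps separated by any dwell time.

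For $a\ge0$ let

$$\|f\|_{a,t}=\operatorname*{ess\,sup}_{0\le s\le t}\ \exp(-a(t-s))|f(s)|,$$

$$D(t)=\exp(-at)|x(0)|+\|r\|_{a,t}+\|d\|_{a,t}. \tag{4}$$

Below, $a$ is either zero or a sufficiently small plant-dependent number in $(0,1/2]$. The letter $c$ denotes constants that do not depend on $t,x(0),r,d$. Inequalities involving measurable signals hold almost everywhere.

Let $u^*$ be the response of the stable proper system $W^{-1}W_{ref}$ to $r$. Let $\dot x^*=Ax^*+Bu^*$, $x^*(0)=0$. Then $Cx^*=y_{ref}$. The *ideal control*, which keeps (1) on the trajectory $x^*$, is

$$u_{id}=\Lambda^{-1}(u^*-\Theta x^*-d). \tag{5}$$

If $A+HC$ is Hurwitz, the identity $\dot x^*=(A+HC)x^*+Bu^*-Hy_{ref}$ shows that

$$|x^*|+|u_{id}|\le cD. \tag{6}$$

The error $\tilde x=x-x^*$ satisfies

$$\dot{\tilde x}=A\tilde x+Bg,\quad e=C\tilde x,\quad g=\Lambda(u-u_{id})+\Theta\tilde x. \tag{7}$$

The special coordinate basis theorem [18] is used in the following form. If $W$ is square and invertible, there are integers $1\le\rho_1\le\dots\le\rho_m=\bar\rho$, invertible matrices $Q_0,G$, and linear coordinates $(\eta,\xi)$ for $\tilde x$ in which (7) reads

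$$\begin{aligned}
&\dot\eta=A_0\eta+L_0e,\qquad \xi_{i1}=(Q_0e)_i,\\
&\dot\xi_{il}=\xi_{i,l+1}+L_{il}e\quad(1\le l<\rho_i),\\
&\dot\xi_{i\rho_i}=v_i,\qquad v=Gg+E\tilde x .
\end{aligned} \tag{8}$$

The eigenvalues of $A_0$ are the zeros of the determinant in (3). With $K(t)=G\Lambda(t)$ one can write

$$v=K(u-w),\qquad |w-u_{id}|\le c|\tilde x|. \tag{9}$$

The form (8) is used only in the analysis.

### B. Estimation of error derivatives and control law

The chain states in (8) can be recovered approximately from recent values of $e$.

**Lemma 1.** *Let $0<h\le\min(1,t)$, and let $\bar e,\bar v$ be the essential suprema of $|e|,|v|$ on $[t-h,t]$. Then, for $0\le s\le h$,*

$$\Big|(Q_0e)_i(t-s)-\sum_{l=1}^{\rho_i}\xi_{il}(t)\frac{(-s)^{l-1}}{(l-1)!}\Big|\le c(s\bar e+s^{\rho_i}\bar v), \tag{10}$$

$$|\xi_{il}(t)|\le c(h^{1-l}\bar e+h^{\rho_i+1-l}\bar v). \tag{11}$$

*The constant does not depend on $h$.*

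Lemma 1 is proved in Part A of the Appendix.

A *candidate* consists of positive integers $\hat\rho_1,\dots,\hat\rho_m$, two $m\times m$ matrices $Q,R$ with rational entries, and a rational number $0<\nu\le1/\max_i\hat\rho_i$. Let a list $\mathcal C_1,\mathcal C_2,\dots$ be fixed in which every candidate occurs infinitely often.

The adaptation loop supplies a control level $U(t)>0$ and a tube radius $\varepsilon(t)>0$. They define the adaptation rate and the channel bandwidths:

$$k=U/\varepsilon,\qquad \omega_i=k^{1/\hat\rho_i}. \tag{12}$$

At time $t$, let $\pi_i(\tau)$ be the polynomial of degree less than $\hat\rho_i$ such that

$$\pi_i(-l\nu)=\frac{(Qe)_i(t-l\nu/\omega_i)}{\varepsilon(t)},\qquad l=0,\dots,\hat\rho_i-1 .$$

The control law is

$$\hat\sigma_i=\Big[\Big(1+\frac d{d\tau}\Big)^{\hat\rho_i-1}\pi_i\Big](0),\qquad
u=-U\frac{R\hat\sigma}{\max(|R\hat\sigma|,\nu)}. \tag{13}$$

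Thus $|u|\le U$, and $u$ is a Lipschitz function of finitely many delayed values of $e$.

### C. Adaptation loop

The designer chooses a rate $\lambda>0$ and one of two tunings:

- *with forgetting:* $\kappa=1$ and $\varepsilon_*=0$;
- *without forgetting:* $\kappa=0$ and any $\varepsilon_*\ge0$.

An instant $t\ge1$ is a *check instant* if $\exp(\lambda t)$ is an integer. The control is zero until the first check instant $t_0$ such that $e\not\equiv0$ on $[0,t_0]$. If there is none, it stays zero. At $t_0$ the variables $\varepsilon,U$ and an auxiliary variable $F$ are initialized as

$$\varepsilon=\max_{[0,t_0]}|e|,\qquad U=F=U_0:=\exp(\lambda t_0)\varepsilon, \tag{14}$$

and trial $j=1$ starts.

Trial $j$ uses the candidate $\mathcal C_{\iota(j)}$, where $\iota(j)-1$ is the exponent of 2 in $j$. The sequence $\iota(j)$ is $1,2,1,3,1,2,1,4,\dots$ At the start of trial $j$ the updates

$$\varepsilon\leftarrow2^{\iota(j)}\varepsilon,\qquad F\leftarrow8F,\qquad U\leftarrow\max\{(1+1/t)U,\ F\} \tag{15}$$

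are made in this order. During the trial,

$$\dot U=-\kappa U,\qquad \dot F=-3\kappa t^2F,\qquad
\dot\varepsilon=\begin{cases}-(\lambda+3\kappa t^2)\varepsilon,&\varepsilon>\varepsilon_*,\\0,&\text{otherwise.}\end{cases} \tag{16}$$

The trial ends, and the next one starts, as soon as $|e|=\varepsilon$. All three variables are taken right-continuous.

Every trial starts with $|e|\le\varepsilon/2$, so it has positive length. Within it, the loop is a retarded differential equation with a Lipschitz right-hand side. The solution is therefore unique, and it can cease to exist only if switching instants accumulate. This is excluded in Part D of the Appendix.

The schedule has two properties. Position $\iota$ is used once in every $2^\iota$ consecutive trials, and $\iota(1)+\dots+\iota(j)\le2j$. It follows from (14)–(16) that in trial $j$

$$F\le U,\qquad k\ge2^j,\qquad k\ge2^j\exp(\lambda t)\ \text{ if }\varepsilon_*=0. \tag{17}$$

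In particular, the delays in (13) never exceed one. The rate $k$ does not decrease within a trial. An update multiplies $U$ by at most 8, however large $\iota(j)$ is. For $\kappa=0$ one has $U=F$.

### D. Bound on the control level

The main lemma states that the search is short once the level exceeds the required control, even by a small fraction. Assumptions 1–3 are in force in this subsection.

**Lemma 2.** *For each $\vartheta\in(0,1)$ there is an integer $p$, independent of $x(0),r,d$, with the following property. Let $J\subset[t_0,\infty)$ be an interval of length at most one on which the solution exists and*

$$\operatorname*{ess\,sup}_{[t-1,t]}|w|\le(1-\vartheta)U(t)\quad\text{for all }t\in J. \tag{18}$$

*Then at most $p$ trials start in $J$. If $\Lambda$ is constant, $J$ may have any length.*

Let $N(t)=\|\tilde x\|_{a,t}+D(t)$. The function $\exp(at)N(t)$ is nondecreasing, and $|w|\le cN$ by (6) and (9).

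**Lemma 3.** *Let either $\kappa=1$, or $\kappa=a=0$ with constant $\Lambda$. As long as the solution exists, $U(t)\le cN(t)$ for $t\ge t_0$. If $\varepsilon_*=0$, then also $|e(t)|\le c\exp(-\lambda t)N(t)$ for $t\ge0$.*

Lemmas 2 and 3 are proved in Parts B and C of the Appendix.

### E. Main results

**Theorem 1.** *Let the controller (12)–(16) be used with forgetting. For every plant and model that satisfy Assumptions 1–3 there are $c,a>0$ such that, for all $x(0),r,d$, the solution exists on $[0,\infty)$, switches finitely often on bounded intervals, and satisfies*

$$|x(t)|+|u(t)|\le cD(t),\qquad |e(t)|\le c\exp(-\lambda t)D(t). \tag{19}$$

*If $r$ and $d$ are bounded, then also*

$$\limsup_{t\to\infty}|u(t)|\le\lim_{T\to\infty}\operatorname*{ess\,sup}_{t\ge T}|u_{id}(t)|. \tag{20}$$

For $r=d=0$, (19) gives $|x|+|u|\le c\exp(-at)|x(0)|$. For bounded $r,d$, it gives exponential tracking even if the disturbance never decays.

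**Theorem 2.** *Let Assumptions 1–3 hold with constant $\Lambda$, let the controller be used without forgetting, and put $a=0$. Then the solution is global and $|x|+|u|\le cD$. For bounded $r,d$ the number of trials is finite, and:*

*1) if $\varepsilon_*=0$, then $|e(t)|\le c\exp(-\lambda t)D(t)$;*

*2) if $\varepsilon_*>0$, then after a finite time $k$ is constant and $|e|\le\varepsilon_*$.*

Both theorems are proved in Part D of the Appendix.

**Remark 1.** *The factor one in (20) cannot be reduced, even for a known plant.* Take $\Lambda=I$, $\Theta=0$, $r=0$ and a constant $d$. Suppose that $x,u$ are bounded and $y\to0$. Averaging (1) over time and using (3) at $s=0$ shows that the mean of $u$ tends to $-d=u_{id}$.

## III. Examples and Limits

The examples are analytical. No simulations are reported.

**Example 1.** Under the matching conditions of [2], the plant considered there can be written as

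$$\dot x=A_{ref}x+B_{ref}[k_r^{-1}u-k_xx+d],$$

where $B_{ref}$ has full column rank and a disturbance has been added. Let $A_{ref}^TP+PA_{ref}=-I$ and $C=C_{ref}=B_{ref}^TP$. A null vector $(z,z')$ of the matrix in (3) satisfies $2\operatorname{Re}s\cdot z^HPz=-|z|^2$. For $\operatorname{Re}s\ge0$ this forces $z=0$ and $z'=0$, so Assumption 1 holds.

Here $W=W_{ref}$, $x^*=x_{ref}$ and all $\rho_i=1$. By (8) and (19), the whole error $x-x_{ref}$ decays exponentially for bounded $r,d$. No initial excitation and no determinant bound are needed. The matrices $\Lambda=k_r^{-1}$ and $\Theta=-k_x$ may vary as in Assumption 3. Time-varying parameters were left for future work in [2].

**Example 2.** For an integer $q\ge1$, take a minimal realization of

$$W(s)=\frac1{s-1}\begin{bmatrix}1&1\\1&1+(s-2)^{-q}\end{bmatrix}.$$

This plant is unstable and has a singular decoupling matrix. Its inverse is a polynomial matrix of degree $q+1$. Assumptions 1 and 2 therefore hold with $W_{ref}=(s+1)^{-q-1}I$. The same controller serves all $q$ and all invertible mixings of the inputs and of the outputs.

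In the next theorem a *controller* is any deterministic causal map from $(y,r)$ to $u$ for which the loops considered have unique solutions.

**Theorem 3.** *1) Let $\Lambda=I$, $\Theta=0$, and let $W$ be invertible. Suppose that some controller, possibly designed for this plant, gives (19) with some $c,a,\lambda>0$ for all $x(0),r,d$. Then Assumptions 1 and 2 hold.*

*2) Let $r=0$, $\gamma\ge1$ and $\alpha=12\gamma$. Suppose that a controller gives $\|u\|_{0,t}\le\gamma(1+\|d\|_{0,t})$, for all $d$ and $t$, on one of the test plants below. Then it does not keep the state of the second plant in the same row bounded.*

| | Test plant | Second plant |
|---|---|---|
| (a) | $\dot y=-y+u+d$; $y(0)=0$ | $\dot y=-y+u+\chi$, $\dot\chi=\chi+u/(8\gamma)$; $y(0)=0$, $\chi(0)=1$ |
| (b) | $\dot y=\chi+d$, $\dot\chi=u$; $y(0)=1$, $\chi(0)=0$ | $\dot y=\alpha y+\chi$, $\dot\chi=u$; same initial state |
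| (c) | $\dot\chi=u$, $y=\chi+d$; $\chi(0)=0$ | $\dot y=\alpha y+u$; $y(0)=1$ |

Theorem 3 is proved in Part E of the Appendix.

By part 1, the proposed controller achieves (19) on every square invertible time-invariant plant on which any controller does. Row (a) excludes a universal linear gain for all controllable and observable plants, even if tracking is not required. Rows (b) and (c) exclude it within the minimum-phase class when the disturbance is unmatched or is sensor noise.

## IV. Conclusion

For square minimum-phase plants that can match the model, exponential tracking and a linear gain from input disturbances require no knowledge of the order, the relative degrees or the control input matrix. They require no excitation and no parameter bounds. Asymptotically, this lack of knowledge costs no control amplitude.

The result establishes what is achievable, and it has practical limitations. The constant $c$ depends on where a suitable candidate stands in the list and may be very large. The output is assumed to be measured exactly. In Theorem 1 the adaptation rate is unbounded and switching may continue indefinitely. Unlike [2], the controller does not estimate the plant parameters. It remains open to obtain a moderate transient constant and to find the best nonlinear gain from sensor noise.

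## Appendix

### A. Proof of Lemma 1

Solve the $i$-th chain of (8) backward from time $t$. The free response of its first coordinate is the polynomial in (10). Since $s\le1$, the inputs $L_{il}e$ contribute at most $cs\bar e$. The input $v_i$ is integrated $\rho_i$ times and contributes at most $s^{\rho_i}\bar v$. This gives (10).

Put $s=h\tau$. By (10), the polynomial in $\tau$ with coefficients $(-h)^{l-1}\xi_{il}(t)/(l-1)!$ is bounded on $[0,1]$ by $c(\bar e+h^{\rho_i}\bar v)$. All norms on polynomials of degree less than $\rho_i$ are equivalent, so (11) follows. ∎

### B. Proof of Lemma 2

A small rational $\nu\le1/\bar\rho$ is chosen in Step 4. All constants before that choice are independent of $\nu$ and of the list position.

Call a candidate *accurate* on an interval $J'\subset J$ if it has this $\nu$, has $\hat\rho_i=\rho_i$, and satisfies

$$\|Q-Q_0\|\le\nu^{\bar\rho},\qquad \|R-K(t)^T\|\le\nu\quad(t\in J'). \tag{B1}$$

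Consider a trial $j$ that starts at $s\in J'$ with such a candidate. Put $\omega=k^{1/\bar\rho}=\min_i\omega_i$. By (17) there is $j_*$, depending only on $\nu,\lambda,\bar\rho$, such that for $j\ge j_*$

$$(1+\lambda+3\kappa t^2)/\omega\le\nu^{\bar\rho}. \tag{B2}$$

Assume $j\ge j_*$, and let $t$ range over the part of the trial that lies in $J'$. Define

$$\zeta_{il}=\frac{\omega_i^{1-l}\xi_{il}}{\varepsilon},\qquad
\sigma_i=\sum_{l=1}^{\rho_i}\binom{\rho_i-1}{l-1}\zeta_{il}.$$

*Step 1: the initial state.* The updates (15) only increase $U$ and $\varepsilon$. By (16) and (B2), the flow decreases them by a bounded factor over a time $1/\omega$. Before $t_0$ one has $u=0$ and the bound on $e$ from (14). Together with (9) and (18), this gives

$$|e|\le c\varepsilon(t),\qquad |v|\le cU(t)\quad\text{on }[t-1/\omega,t]. \tag{B3}$$

Let $b=2^{\iota(j)}$. For $t=s$ the first bound improves to $c\varepsilon(s)/b$, because $\varepsilon$ has just been multiplied by $b$. Apply (11) with $h=b^{-1/\rho_i}/\omega_i$ and use $\omega_i^{\rho_i}=U/\varepsilon$. The result is

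$$|\zeta_{il}(s)|\le cb^{-(\rho_i+1-l)/\rho_i}\le cb^{-1/\bar\rho}.$$

Hence there is $\iota_0=\iota_0(\nu)$ such that

$$|\zeta(s)|\le\nu\quad\text{if }\iota(j)\ge\iota_0. \tag{B4}$$

This holds whatever the earlier candidates have done. Assume $\iota(j)\ge\iota_0$ from now on.

*Step 2: the estimate.* Compare $\pi_i(\tau)$ with $\sum_l\zeta_{il}(t)\tau^{l-1}/(l-1)!$. By (10) and (B1)–(B3), they differ at the interpolation nodes by at most

$$c(\|Q-Q_0\|+1/\omega+\nu^{\rho_i})\le c\nu^{\rho_i}.$$

The nodes have spacing $\nu$, so the coefficients differ by at most $c\nu^{1-\rho_i}\nu^{\rho_i}$. Therefore

$$|\hat\sigma-\sigma|\le c\nu. \tag{B5}$$

*Step 3: the variable $\sigma$.* Consider the interval starting at $s$ on which $|\zeta|\le\sqrt\nu$. The logarithmic derivatives of $\varepsilon$ and $\omega_i$ are bounded by $1+\lambda+3\kappa t^2$, and $|e|\le\varepsilon$. So (8) and (B2) give

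$$\dot\zeta_{il}=\omega_i(\zeta_{i,l+1}+\Delta_{il})\ \ (l<\rho_i),\qquad
\dot\zeta_{i\rho_i}=\omega_i(v_i/U+\Delta_{i\rho_i}), \tag{B6}$$

with $|\Delta_{il}|\le c\nu$. Let $\Omega=\operatorname{diag}(\omega_i)$. Since $K^{-1}$ is bounded, (9), (18) and (B6) imply, for small $\nu$,

$$\Omega^{-1}\dot\sigma=K(u/U+f),\qquad |f|\le1-\vartheta+c\sqrt\nu\le1-\vartheta/2. \tag{B7}$$

The ratios of the bandwidths are unbounded, so a nested family of Lyapunov functions is used. Fix $l\le m$ and put

$$\sigma'=(\sigma_1,\dots,\sigma_l,0,\dots,0)^T,\quad \sigma''=\sigma-\sigma',\quad
V_l=\sum_{i\le l}\frac{\omega_l}{\omega_i}\sigma_i^2 .$$

The weights $k^{1/\rho_l-1/\rho_i}$ are at most one and do not increase. Thus

$$\sigma_l^2\le V_l\le|\sigma'|^2,\qquad \dot V_l\le2\omega_l\,\sigma'^T\Omega^{-1}\dot\sigma. \tag{B8}$$

By (B1) and (B5),

$$|R\hat\sigma-K^T\sigma'|\le\nu|\sigma'|+c(|\sigma''|+\nu),$$

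while $|K^T\sigma'|\ge|\sigma'|/c$. Hence there is $C_1$, depending on $\vartheta$ but not on the small number $\nu$, such that $|\sigma'|\ge C_1(|\sigma''|+\nu)$ implies

$$|R\hat\sigma-K^T\sigma'|\le\tfrac\vartheta4|K^T\sigma'|,\qquad |R\hat\sigma|\ge\nu .$$

In that case (13) shows that $u/U$ is within $\vartheta/2$ of $-K^T\sigma'/|K^T\sigma'|$. By (B7) and (B8), $\dot V_l\le0$.

So $V_l$ does not increase while $V_l^{1/2}\ge C_1(|\sigma''|+\nu)$. With suprema taken over the interval considered,

$$\sup|\sigma_l|\le\max\{|\sigma(s)|,\ C_1(\sup|\sigma''|+\nu)\}.$$

For $l=m$ one has $\sigma''=0$. Descending induction on $l$, together with (B4), gives $\sup|\sigma|\le C_2\nu$.

*Step 4: the trial does not end.* In the first $\rho_i-1$ equations of (B6), express $\zeta_{i\rho_i}$ through $\sigma_i$ and the other coordinates. In the time variable $\int\omega_i\,dt$, they become a time-invariant system with characteristic polynomial $(z+1)^{\rho_i-1}$, driven by $\sigma_i$ and $\Delta_{il}$. Therefore $|\zeta|\le C_3\nu$, with $C_3$ independent of $\nu$.

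Now fix $\nu$ so small that the preceding requirements hold, $C_3\nu<\sqrt\nu$, and $\|Q_0^{-1}\|\sqrt\nu<1$. By continuity, $|\zeta|$ never reaches $\sqrt\nu$. Consequently $|e|\le\|Q_0^{-1}\|\sqrt\nu\,\varepsilon<\varepsilon$, and the trial cannot end in $J'$.

*Step 5: counting.* Choose a rational $Q$ satisfying (B1), and a finite rational $\nu/2$-net for the bounded set of values of $K^T$. Put $\delta=\nu/(2\|G\|)$. By Assumption 3, $J$ splits into at most $n_\delta$ intervals $J'$, on each of which one of these finitely many candidates is accurate.

Select for each of these candidates a list position not less than $\iota_0$. Let $\iota_*$ be the largest selected position. Every selected position occurs in any $2^{\iota_*}$ consecutive trials. So at most $2^{\iota_*}$ trials with $j\ge j_*$ start in each $J'$, and one may take $p=j_*+n_\delta2^{\iota_*}$. For constant $\Lambda$ no splitting is needed. ∎

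### C. Proof of Lemma 3

First let $t\le t_0$. If no check instant precedes $t$, then $t\le1+1/\lambda$. Otherwise, $e$ vanishes up to the last check instant $t'<t$, and $t-t'\le2\exp(-\lambda t)/\lambda$. Since $u=0$, (6) and (7) give $|\dot e|\le cN$. In both cases

$$\max_{[0,t]}|e|\le c\exp(-\lambda t)N(t). \tag{C1}$$

In particular, $U(t_0)\le cN(t_0)$.

Choose a constant $q$ such that $U(t_0)\le qN(t_0)$, and such that $U(t)\ge qN(t)$ implies the inequality in (18) with $\vartheta=1/2$. Fix $t\ge t_0$ and let

$$s=\sup\{s'\in[t_0,t]:U(s')\le qN(s')\}.$$

An update multiplies $U$ by at most 8, and $N$ has no downward jumps. Hence $U(s)\le8qN(s)$. Lemma 2 applies on $(s,t]$.

If $\kappa=a=0$ and $\Lambda$ is constant, then $U(t)\le8^pU(s)\le cN(t)$.

Let $\kappa=1$. For $s'\in[s,t]$, at most $p(1+s'-s)$ trials start in $(s,s']$. Since $F(s)\le U(s)$ and $s'^3-s^3\ge(s'-s)^3$,

$$F(s')\le U(s)8^{p(1+s'-s)}\exp(-(s'-s)^3)\le cU(s)\exp(-(s'-s)). \tag{C2}$$

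Let $s'$ be the last instant in $(s,t]$ at which (15) sets $U$ equal to $F$, or $s'=s$ if there is none. Then $U(s')$ obeys the last bound in (C2).

Every later update, made at an instant $t_j$, multiplies $U$ by $1+1/t_j$. At most $p$ of these instants lie in $(s'+l,s'+l+1]$, and each of them exceeds $1+l$. The product of the factors is thus at most

$$\prod_{l=0}^{\lfloor t-s'\rfloor}\Big(1+\frac1{1+l}\Big)^p\le(2+t-s')^p .$$

As $a\le1/2$, it follows that

$$U(t)\le U(s')(2+t-s')^p\exp(-(t-s'))\le cU(s)\exp(-(t-s)/2)\le cN(t).$$

The bound on $e$ follows from (C1), (17) and $|e|\le U/k$. ∎

### D. Proof of Theorems 1 and 2

*Existence.* Lemma 3 gives $|u|\le cN$, so $|\dot{\tilde x}|\le cN$ by (6) and (7). Gronwall's inequality, applied to $\exp(at)\|\tilde x\|_{a,t}$, yields

$$N(t)\le c\exp(ct)D(t). \tag{D1}$$

Thus $U$ is bounded on bounded intervals. In trial $j$,

$$U\ge F=8^jU_0\exp(-\kappa(t^3-t_0^3)). \tag{D2}$$

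Hence the switching instants do not accumulate, and the solution is global.

*Linear bounds.* Since $A_0$ is Hurwitz and $a$ is small, $|\eta(t)|\le c(D(t)+\|e\|_{a,t})$. Since $|v|\le cN$, (11) gives, for $t\ge1$ and any $0<h\le1$,

$$|\xi(t)|\le c\big(h^{-\bar\rho}\|e\|_{a,t}+hN(t)\big).$$

For $t\le1$ use (D1). Take weighted suprema, and fix $h$ so small that the term $chN$ can be absorbed into the left-hand side. This gives

$$N(t)\le c_0\big(D(t)+\|e\|_{a,t}\big). \tag{D3}$$

Let $\varepsilon_*=0$. By Lemma 3 there is $t_*$, independent of $x(0),r,d$, such that $|e|\le N/(2c_0)$ for $t\ge t_*$. On $[0,t_*]$, (D1) gives $|e|\le cD$. So $\|e\|_{a,t}\le cD(t)+N(t)/(2c_0)$, and (D3) yields $N\le cD$. With (6) and Lemma 3, this proves (19) and the corresponding bounds of Theorem 2.

Let $\varepsilon_*>0$, so that $\kappa=a=0$. Up to $t_0$ the trajectory is the same as for $\varepsilon_*=0$. Hence $N\le cD$ there, and $U_0\le cD(t_0)$. In trial $j$ one has $U=8^jU_0$ and

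$$\|e\|_{0,t}\le4^jU_0=U_0^{1/3}U^{2/3}\le cD^{1/3}N^{2/3}.$$

Young's inequality and (D3) again give $N\le cD$.

If $\kappa=0$ and $r,d$ are bounded, then $U=8^jU_0$ is bounded, so there is a last trial. If $\varepsilon_*>0$, the radius $\varepsilon$ becomes constant and at most $\varepsilon_*$ after a finite time in that trial. This completes the proof of Theorem 2.

*Asymptotic amplitude.* Let $\kappa=1$ and let $r,d$ be bounded. If no trial starts, then $u\equiv0$ and (20) is trivial. Otherwise $U$ is bounded, while in trial $j$

$$U(t)\ge U_0\exp(-(t-t_0))(1+1/t)^j .$$

Hence $j=O(t^2)$ along the solution, and the formula in (D2) gives $F\to0$.

By (19), $e\to0$, so $\eta\to0$. The signal $v$ is bounded and $h$ in (11) is arbitrary, so $\xi\to0$. By (9), $w-u_{id}\to0$.

Let $\ell$ be the right-hand side of (20). Take $\ell'>\ell$ and $\vartheta\in(0,1)$ with $\ell<(1-\vartheta)\ell'$, and let $p$ be given by Lemma 2. Let $T\ge\max(t_0,2p)$ be so large that $F<\ell'$ on $[T,\infty)$ and $|w|\le(1-\vartheta)\ell'$ on $[T-1,\infty)$.

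Suppose that $U>\ell'$ on $(s,t]$, where $s\ge T$. Then Lemma 2 applies there, and each update multiplies $U$ by at most $1+1/T$. Therefore

$$U(t)\le U(s)\exp\Big(\frac{p(1+t-s)}T-(t-s)\Big)\le U(s)\exp\Big(\frac pT-\frac{t-s}2\Big). \tag{D4}$$

So $U$ falls to $\ell'$ or below at some time after $T$. For any later $t$, let $s$ be the supremum of the instants in $[T,t]$ at which $U\le\ell'$. Then $U(s)\le(1+1/T)\ell'$, and (D4) gives

$$\limsup_{t\to\infty}U(t)\le(1+1/T)\exp(p/T)\,\ell' .$$

Letting $T\to\infty$ and then $\ell'\downarrow\ell$ proves (20). ∎

### E. Proof of Theorem 3

*Part 1.* Let $r=0$ and use (8). Suppose that $A_0$ has an eigenvalue with real part $\beta\ge0$. Choose a real eigenmode with $|\eta(t)|\asymp\exp(\beta t)$, and take $\xi(0)=0$. Put $d=-G^{-1}Ex$ along this mode on $[0,T]$, and $d=0$ afterwards.

By (19), the controller answers zero measurements with zero control. So $u=y=0$ on $[0,T]$. For $t\ge T$ one has $D(t)\le c\exp(\beta T-a(t-T))$.

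Let $\eta_+,A_+,L_+$ be the parts of $\eta,A_0,L_0$ in the spectral subspace of the closed right half-plane. The norm of $\exp(-A_+t)$ grows at most polynomially, and $\eta$ decays exponentially by (19). Hence

$$\eta(T)=\eta_+(T)=-\int_T^\infty\exp(-A_+(t-T))L_+y(t)\,dt .$$

The second bound in (19) gives $|\eta(T)|\le c\exp((\beta-\lambda)T)$. This is false for large $T$, so Assumption 1 holds.

Next take $x(0)=0$, $d=0$ and $r=r_0\cos\phi t$ with a large frequency $\phi$. Multiply (1) by $\exp(-\mathrm i\phi t)$ and average over $[0,T]$. Since $x$ is bounded and $e\to0$, the corresponding average of $u$ tends to $\frac12W(\mathrm i\phi)^{-1}W_{ref}(\mathrm i\phi)r_0$. By (19), its norm is at most $c|r_0|$, uniformly in $\phi$. So $W^{-1}W_{ref}$ is proper.

*Part 2.* The standard device of letting a disturbance imitate another plant is used (see, e.g., [20]). The pair $(u,y)$ of the second loop also solves the test loop for the $d$ given below, so it obeys the assumed bound.

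(a) Take $d=\chi$. While $\chi\ge\frac12\|\chi\|_{0,t}$, one has $|u|\le2\gamma\|\chi\|_{0,t}\le4\gamma\chi$. Thus $\dot\chi\ge\chi/2$, and $\chi=\|\chi\|_{0,t}$.

(b) Take $d=\alpha y$. While $|\chi|\le\alpha y/2$, one has $\dot y\ge\alpha y/2$ and $|u|\le2\gamma\alpha y\le4\gamma\dot y$. Thus $|\chi|\le4\gamma y=\alpha y/3$.

(c) Take $d=y-\int_0^tu=1+\alpha\int_0^ty$. While $0<d\le3y$, the signal $d$ increases and $|u|\le2\gamma d\le\alpha y/2$. Thus $\dot y\ge\alpha y/2=\dot d/2$, and $d\le2y$.

In each case the assumed inequality holds strictly at $t=0$ and improves itself. By continuity it holds as long as the solution exists, and the state grows at least exponentially. ∎
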